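# Deep Neural Network Approximation with Continuous Activations Can Be Arbitrarily Slow

Claude

*Autonomous unpublished manuscript*

**Abstract** Herrmann, Opschoor and Schwab constructed deep ReLU neural networks (DNNs) that approximate holomorphic maps $f:[-1,1]^K\to\mathbb R$ at an exponential rate. They indicated how the construction extends to other activation functions, including all non-affine ones of class $C^2$. We show that $C^2$ can be lowered to $C^1$, but not to $C^0$.

For every sequence $\varepsilon_m\to0$ we construct a continuous, periodic, non-constant activation with the following property. For every non-constant Hölder continuous $f$ and all large $m$, each feedforward network of width $m$ without skip connections has uniform error at least $\varepsilon_m$, *whatever its weights and its (positive) number of hidden layers*. For smooth $f$ we determine the best error up to constant factors, and one hidden layer attains it. The proof shows that a layer maps convex sets onto sets which contain a scaled copy of their convex hull, with a scale that does not deteriorate under composition.

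In the opposite direction, every activation that is $C^1$ and non-affine on some interval gives exponential convergence for holomorphic maps, even in $W^{1,\infty}$. In that norm, Lipschitz continuity of the activation does not guarantee convergence at all.

**Keywords** Deep neural networks, activation functions, lower bounds, exponential convergence, space-filling curves.

**Mathematics Subject Classification (2020)** 41A25 · 41A30 · 26A15 · 68T07

## 1 Introduction

Deep neural networks (DNNs) approximate holomorphic maps with an error that decays exponentially in a power of the network size. The known proofs replace the map by a polynomial, and then assemble the polynomial from subnetworks that emulate products and the identity.

Herrmann, Opschoor and Schwab [3] made this procedure constructive for the rectified linear unit (ReLU). From samples of $f$ in a Clenshaw–Curtis grid they obtain networks of size $M$ with error $C\exp(-bM^{1/(K+1)})$ in $W^{1,\infty}([-1,1]^K)$. In [3, Section 3.4] they observe that any activation with efficient product and identity networks may take the place of the ReLU. Their examples are rectified powers, rational functions, sigmoidal functions of positive order, and non-affine functions of class $C^2$.

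Density requires much less: every continuous non-polynomial activation is universal [7]. We ask how far the exponential rate extends towards this class. In particular, can depth compensate for a poor activation?

### 1.1 Previous Work

Exponential rates for analytic maps were obtained in [10] for smooth activations. For the ReLU they rest on the product network of [18], see [14,3,13]. Transfer results for other activations use additional structure. In [20] this is a kink, a nonzero second derivative or suitable behavior at infinity. The Sobolev estimates in [2] use higher differentiability near a point. The recent work [6] treats holomorphic maps for activations that are definable in an o-minimal structure. Under a local $C^1$ condition, [4] proves density of narrow networks in the uniform norm, without a rate.

Negative results usually fix the activation and select a difficult target. In [1], continuous targets with arbitrarily slow convergence are found for shallow networks, and for multilayer networks with rational or spline activation.

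Lower bounds for a fixed smooth target, with unrestricted depth and weights, must use properties of the activation, since for some activations a fixed finite architecture is dense [9,19]. The closest such bound known to us concerns the discontinuous Heaviside activation. Plain networks of width $m$ and any depth then cannot beat the order $1/m$ [5]. We are not aware of an earlier universal activation for which every algebraic rate is excluded at unrestricted depth.

Several of our tools are classical. Space-filling curves given by lacunary series go back to [16,15]. The upper bound for one hidden layer uses the quadrature argument of [11]. The accuracy amplification in Section 4 is modeled on the relay circuits of Moore and Shannon [12], in the form used in [17]. Shifted copies of a network were used to remove exceptional regions in [8].

### 1.2 Contributions

Our main result is Theorem 3.1. Given $\varepsilon_m\to0$, it provides a continuous periodic activation $\tau$ and numbers $\lambda_m\to0$ with $\lambda_m/\varepsilon_m\to\infty$. For every non-constant $f\in C^\infty([-1,1]^K)$, as $m\to\infty$,

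$$
\inf_{\text{width}\le m,\ \text{depth}\ge1}\|f-\Phi\|_{L^\infty}\ \asymp\ \inf_{\text{width}\le m,\ \text{depth}=1}\|f-\Phi\|_{L^\infty}\ \asymp\ \lambda_m .
$$

The networks $\Phi$ have the architecture of [3]: arbitrary real weights, and connections between consecutive layers only. The result applies to $f(x)=x$ and $f(x,y)=xy$, so both building blocks of [3] fail.

The main difficulty is that later layers could cancel the roughness produced by earlier ones. We exclude this by a geometric invariant. In each layer, the image of a small input cube contains a translate of $\lambda_m$ times the convex hull of the image of the whole domain. Proposition 2.3 shows that a further layer restores this property *with the same factor* $\lambda_m$.

The second result, Theorem 4.4, shows that one continuous derivative is enough for an exponential rate. If $\tau$ is $C^1$ and non-affine on an interval, the error bounds of [3, Proposition 3.5] for polynomial degree $n$ hold, in $L^\infty$ and $W^{1,\infty}$, with size $O(n^{K+3}\log n)$. We do not claim that this exponent is optimal, and we do not bound the weights. Proposition 4.5 gives a non-affine bi-Lipschitz activation with which no non-affine $C^1$ function can be approximated in $W^{1,\infty}$.

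### 1.3 Notation

We write $Q=[-1,1]^K$, $\sigma(x)=\max\{0,x\}$ and $\operatorname{osc}_D g=\sup_Dg-\inf_Dg$. Scalar functions act on vectors componentwise, $g^{\circ k}$ is the $k$-fold composition, and $\operatorname{conv}$ is the convex hull. The $W^{1,\infty}$-norm is the largest $L^\infty$-norm of a function and its first partial derivatives. Constants $C$ may change from line to line.

The distance from $x\in\mathbb R$ to the nearest integer is $|x|_{\mathbb T}$. For an interval $J$, $c\in\mathbb R$ and $a\ne0$, counting periods gives

$$
\operatorname{meas}\{s\in J:|c+as|_{\mathbb T}<\delta\}\le2\delta\,(|J|+1/|a|).\tag{1.1}
$$

### 1.4 Outline

Section 2 constructs the activation and studies the images of convex sets. Section 3 derives the approximation bounds. Section 4 treats activations of class $C^1$ and Lipschitz activations. Section 5 concludes.

## 2 A Periodic Function with Space-Filling Images

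### 2.1 Functions That Realize All Sign Patterns

The activation will be a series. Each term takes prescribed signs along any line, after a small displacement. The line may have arbitrarily large and unrelated slopes, because the network weights are unrestricted.

**Lemma 2.1** *Let $m\in\mathbb N$ and $\eta\in(0,1/4]$. For every sufficiently small $h$ with $1/h\in\mathbb N$ there is a $1$-periodic $\phi:\mathbb R\to[-1,1]$, with Lipschitz constant at most $2/h$, such that the following holds. Let $\boldsymbol a,\boldsymbol b\in\mathbb R^m$ and disjoint sets $P,N\subset\{1,\dots,m\}$ satisfy*

$$
|a_i|\ge\sqrt h\qquad(i\in P\cup N),\tag{2.1}
$$

$$
|b_i-b_j|_{\mathbb T}\ge8h+2\eta\min\{1,|a_i-a_j|\}\qquad(i\in P,\ j\in N).\tag{2.2}
$$

*Then there is $t$ with*

$$
|t|\le\eta,\qquad|a_it|_{\mathbb T}\le\eta\quad(i=1,\dots,m),\tag{2.3}
$$

*such that $\phi(b_i+a_it)=1$ for $i\in P$ and $\phi(b_i+a_it)=-1$ for $i\in N$.*

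Note that (2.3) implies

$$
|(a_i-a_j)t|_{\mathbb T}\le2\eta\min\{1,|a_i-a_j|\}.\tag{2.4}
$$

*Proof* We first realize sign patterns along short arithmetic progressions modulo one. Then we find such a progression on the given line. Put $B=\lceil\log^2(1/h)\rceil$.

**Step 1.** Assign independent uniform signs to the nodes $h\mathbb Z/\mathbb Z$, and let $\phi$ interpolate them linearly. Call $(P,N,\boldsymbol b,\boldsymbol\alpha)$ a *configuration* if $8h\le|\alpha_i|\le1/(4B)$ for $i\in P\cup N$, and the points $x_{i,n}=b_i+n\alpha_i$ satisfy

$$
|x_{i,n}-x_{j,n}|_{\mathbb T}\ge8h\qquad(i\in P,\ j\in N,\ 1\le n\le B).
$$

We claim that, with positive probability, every configuration has an $n\in\{1,\dots,B\}$ for which $\phi(x_{i,n})$ equals $1$ on $P$ and $-1$ on $N$.

Round $b_i$ and $\alpha_i$ to the grid $(h/B)\mathbb Z$. The resulting points $\tilde x_{i,n}$ are within $h$ of $x_{i,n}$. Modulo one there are at most $3^m(B/h)^{2m}$ rounded configurations. Fix one of them.

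Let $E_n$ be the event that, for each $i\in P\cup N$, all nodes within distance $2h$ of $\tilde x_{i,n}$ carry the sign prescribed for $i$. On $E_n$, the values $\phi(x_{i,n})$ are as required for every configuration with this rounding. The event involves at most $5m$ nodes. Its conditions are consistent, since rounded points with opposite signs are at least $6h$ apart. Hence $E_n$ has probability at least $2^{-5m}$.

For fixed $j\in P\cup N$, the points $\tilde x_{j,1},\dots,\tilde x_{j,B}$ are at least $7h$ apart modulo one. At most two of them lie within $4h$ of any given point. Each event therefore shares nodes with at most $2m^2$ others. A greedy selection gives at least $B/(3m^2)$ events with disjoint sets of nodes, and these are independent. The claim fails with probability at most

$$
3^m(B/h)^{2m}\exp\big(-2^{-5m}B/(3m^2)\big),
$$

which tends to zero with $h$. Fix $\phi$ for which the claim holds.

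**Step 2.** Let $R=\lceil B/\eta\rceil$ and

$$
S=\{s:\ |s|\le1/R,\ |a_is|_{\mathbb T}\le1/R\text{ for }i=1,\dots,m\}.
$$

By the pigeonhole principle, $[0,1/R]$ has a subset of measure at least $R^{-m-1}$ on which each $a_is$ stays, modulo one, in a fixed interval of length $1/R$. Subtracting one of its points shows that $\operatorname{meas}S\ge R^{-m-1}$.

By (1.1) and (2.1), the points $s\in[-1/2,1/2]$ with $|a_is|_{\mathbb T}<8h$ for some $i\in P\cup N$ have measure at most $32m\sqrt h$. This is less than $R^{-m-1}$ when $h$ is small in terms of $m$ and $\eta$. Choose $s\in S$ outside this set, and let $\alpha_i$ be $a_is$ minus its nearest integer.

Each $t=ns$ with $1\le n\le B$ satisfies (2.3). By (2.2) and (2.4), $(P,N,\boldsymbol b,\boldsymbol\alpha)$ is a configuration. Step 1 supplies the required $n$. □

### 2.2 Definition of the Activation

Fix a sequence of positive numbers $\varepsilon_m\to0$. Set $\theta=9/10$ and $h_0=1$. For $k=1,2,\dots$ make the following choices, in this order.

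1. Choose an integer $m_k\ge\max\{100,h_{k-1}^{-2}\}$ such that $\varepsilon_m\le2^{-k}$ for all $m>m_k$.
2. Put $\eta_k=\theta^kh_{k-1}/(10m_k^6)$.
3. Take $h_k$ and $\phi_k$ from Lemma 2.1, applied to $m_k$ and $\eta_k$, with $h_k$ so small that

$$
32\,m_k^{12}\sqrt{h_k}\le\eta_k.\tag{2.5}
$$

Then $h_k\le h_{k-1}/2$, $m_{k+1}\ge m_k^2$ and $\eta_{k+1}\le\eta_k/2$. Consequently

$$
\eta_k\sum_{l=1}^{k-1}\frac1{h_l}\le\frac{\theta^k}5,\qquad\sum_{l\ge k}\eta_l\le\frac1{4m_k^6}.\tag{2.6}
$$

We define

$$
\tau=\sum_{l=1}^\infty\theta^l\phi_l,\qquad\tau_k=\sum_{l=1}^k\theta^l\phi_l,\qquad\tau_0=0.\tag{2.7}
$$

For $m\in\mathbb N$, let $\kappa$ be the smallest index with $m\le m_\kappa$, and put $\lambda_m=\theta^\kappa/50$. The choice of the $m_k$ and their doubly exponential growth give $\lambda_m\ge1/m_\kappa$ and

$$
\lambda_m\to0,\qquad\varepsilon_m/\lambda_m\to0,\qquad m^{-\beta}/\lambda_m\to0\quad\text{for every }\beta>0.\tag{2.8}
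$$

**Lemma 2.2** *The function $\tau$ is continuous, $1$-periodic and non-constant, and $|\tau|\le9$. If $|x-y|_{\mathbb T}\le\eta_k$, then*

$$
|\tau_{k-1}(x)-\tau_{k-1}(y)|\le\tfrac25\theta^k,\qquad|\tau(x)-\tau(y)|\le21\,\theta^k.\tag{2.9}
$$

*Proof* The series converges uniformly, and $|\tau-\tau_{k-1}|\le10\theta^k$. Together with (2.6) and the Lipschitz bounds for the $\phi_l$, this gives (2.9).

Apply Lemma 2.1 repeatedly with $P=\{1\}$, $N=\emptyset$ and $a_1=1$. Starting from $x_0=0$, we obtain points with $|x_k-x_{k-1}|\le\eta_k$ and $\phi_k(x_k)=1$. By (2.9), $\tau_k(x_k)\ge\tau_{k-1}(x_{k-1})+\frac35\theta^k$. Thus $\tau$ is positive at $\lim x_k$. Exchanging $P$ and $N$ produces a negative value. □

### 2.3 Images of Convex Sets

**Proposition 2.3** *Let $\kappa\in\mathbb N$, $m=m_\kappa$ and $\lambda=\theta^\kappa/50$. Let $D\subset\mathbb R^m$ be nonempty, compact and convex, and let $D'\subset D$ be a translate of $\mu D$ with $\mu\ge1/m$. Then $\tau(D')$ contains a translate of $\lambda\operatorname{conv}\tau(D)$.*

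No condition is imposed on the dimension, diameter or shape of $D$. Some coordinates may be almost constant on $D$, and some may almost coincide.

*Proof* In the first step we choose a segment in $D'$. In the second we define the translation vector. In the last two we reach a prescribed target by controlling one term of (2.7) at a time. Put $\gamma=m^{-6}$.

**Step 1.** Consider the linear forms $\ell(\boldsymbol z)=z_i$ and $\ell(\boldsymbol z)=z_i-z_j$ with $i<j$. There are at most $m^2$ of them. For each, choose $\boldsymbol v_\ell\in D'-D'$ with $\ell(\boldsymbol v_\ell)=\mu\operatorname{osc}_D\ell$.

Let $\boldsymbol a=m^{-2}\sum_\ell\xi_\ell\boldsymbol v_\ell$, with independent $\xi_\ell$ uniform in $[-1,1]$. Then $\boldsymbol a\in D'-D'$. Conditioning on all variables except $\xi_\ell$ shows that $|\ell(\boldsymbol a)|<\gamma\operatorname{osc}_D\ell$ has probability at most $\gamma m^2/\mu\le m^{-3}$. We may therefore fix $\boldsymbol a$ with

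$$
|\ell(\boldsymbol a)|\ge\gamma\operatorname{osc}_D\ell\qquad\text{for all these }\ell.
$$

Choose $\boldsymbol c$ with $\boldsymbol c,\boldsymbol c+\boldsymbol a\in D'$. There is $\boldsymbol b=\boldsymbol c+s\boldsymbol a$ with $s\in[1/4,3/4]$ such that

$$
d_{ij}:=|b_i-b_j|_{\mathbb T}\ge\gamma\min\{1,|a_i-a_j|\}\qquad\text{for all }i,j.\tag{2.10}
$$

Indeed, by (1.1) each pair excludes a set of $s$ of measure at most $3\gamma$. The segment $\boldsymbol z(t)=\boldsymbol b+t\boldsymbol a$, $|t|\le1/4$, lies in $D'$. Every $\boldsymbol p\in D$ satisfies

$$
|p_i-b_i|\le\frac{|a_i|}\gamma,\qquad|p_i-p_j|_{\mathbb T}\le d_{ij}+\frac{\min\{1,|a_i-a_j|\}}\gamma\le\frac{2d_{ij}}{\gamma^2}.\tag{2.11}
$$

**Step 2.** Put $\chi_l\equiv1$ for $l<\kappa$, and $\chi_l(a)=\max\{0,1-|a|/\sqrt{h_l}\}$ for $l\ge\kappa$. Define

$$
w_i=\sum_{l\ge1}\theta^l\chi_l(a_i)\phi_l(b_i).
$$

Let $\boldsymbol u\in\operatorname{conv}\tau(D)-\tau(\boldsymbol b)$ be arbitrary, and set $\boldsymbol y=\boldsymbol w+\lambda\boldsymbol u$. Since $\boldsymbol w$ does not depend on $\boldsymbol u$, it suffices to find $|t|\le1/4$ with $\tau(\boldsymbol z(t))=\boldsymbol y$.

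The vector $\boldsymbol u$ is a convex combination of vectors $\tau(\boldsymbol p)-\tau(\boldsymbol b)$ with $\boldsymbol p\in D$. Thus $|u_i|\le18$. For $k\ge\kappa$, (2.5) and (2.9)–(2.11) give

$$
|a_i|<\sqrt{h_k}\quad\Longrightarrow\quad|u_i|\le21\theta^k,\tag{2.12}
$$

$$
d_{ij}<16h_k\quad\Longrightarrow\quad|a_i-a_j|\le\eta_k,\quad\max_{\boldsymbol p\in D}|p_i-p_j|_{\mathbb T}\le\eta_k,\quad|u_i-u_j|\le42\theta^k.\tag{2.13}
$$

Call $i$ *active at level* $k\ge\kappa$ if $|a_i|\ge\sqrt{h_k}$. It then remains active at all later levels, and $\chi_l(a_i)=0$ for $l\ge k$.

Starting from $t_{\kappa-1}=0$, we construct $t_\kappa,t_{\kappa+1},\dots$ with

$$
|t_k-t_{k-1}|\le\eta_k,\qquad|a_i(t_k-t_{k-1})|_{\mathbb T}\le\eta_k\quad\text{for all }i.\tag{2.14}
$$

By (2.6), all $t_k$ lie in $[-1/4,1/4]$. We will ensure that the residuals $r_i^k=y_i-\tau_{k-1}(z_i(t_{k-1}))$ satisfy

$$
|r_i^k|\le5\theta^k\qquad\text{whenever }i\text{ is active at level }k.\tag{2.15}
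$$

**Step 3.** We check (2.15) at the first level $k$ at which $i$ is active. If $k=\kappa$, then $w_i=\tau_{\kappa-1}(b_i)$, so $|r_i^\kappa|=\lambda|u_i|\le\theta^\kappa$.

If $k>\kappa$, then $|a_i|<\sqrt{h_{k-1}}\le\eta_{k-1}$, and

$$
r_i^k=\lambda u_i+\sum_{l=1}^{k-1}\theta^l\big[\chi_l(a_i)\phi_l(b_i)-\phi_l(z_i(t_{k-1}))\big].
$$

By (2.12), $\lambda|u_i|\le\theta^{k-1}$. The summand with $l=k-1$ has modulus at most $2\theta^{k-1}$. Every other summand has modulus at most $3|a_i|/h_l$, and these add up to at most $\theta^{k-1}$ by (2.6). Hence $|r_i^k|\le4\theta^{k-1}\le5\theta^k$, whatever the earlier choices were.

**Step 4.** Assume (2.15) at level $k$. Among the active indices, let

$$
P=\{i:r_i^k\ge2\theta^k\},\qquad N=\{i:r_i^k\le-2\theta^k\}.
$$

Let $i\in P$ and $j\in N$. We claim that $d_{ij}\ge16h_k$. Otherwise (2.13) applies. As both indices are active, (2.6) gives

$$
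|w_i-w_j|\le\sum_{l=1}^{k-1}\Big(\frac{|a_i-a_j|}{\sqrt{h_l}}+\frac{2d_{ij}}{h_l}\Big)\le\tfrac35\theta^k.
$$

Also $\lambda|u_i-u_j|\le\theta^k$. Since $\boldsymbol z(t_{k-1})\in D$, the two values of $\tau_{k-1}$ in $r_i^k$ and $r_j^k$ differ by at most $\frac25\theta^k$. Thus $|r_i^k-r_j^k|\le2\theta^k$, which contradicts $r_i^k-r_j^k\ge4\theta^k$.

Using (2.14), (2.4), (2.6) and (2.10), we now obtain

$$
\begin{aligned}
|z_i(t_{k-1})-z_j(t_{k-1})|_{\mathbb T}-2\eta_k\min\{1,|a_i-a_j|\}
&\ge d_{ij}-2\min\{1,|a_i-a_j|\}\sum_{l=\kappa}^k\eta_l\\
&\ge d_{ij}/2\ge8h_k.
\end{aligned}
$$

So Lemma 2.1 applies to $\phi_k$, $\boldsymbol a$ and $\boldsymbol z(t_{k-1})$, padded with zeros to length $m_k$. It yields $t_k$ satisfying (2.14), with $\phi_k(z_i(t_k))=1$ on $P$ and $-1$ on $N$. By (2.9),

$$
|r_i^{k+1}|\le\big|r_i^k-\theta^k\phi_k(z_i(t_k))\big|+\tfrac25\theta^k.
$$

The first term is at most $4\theta^k$ on $P\cup N$, and at most $3\theta^k$ for the other active indices. Hence $|r_i^{k+1}|\le4.4\,\theta^k\le5\theta^{k+1}$. Together with Step 3, this completes the induction.

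Let $t=\lim t_k$. If $a_i\ne0$, then $i$ is eventually active, and (2.15) gives $\tau(z_i(t))=y_i$. If $a_i=0$, then $u_i=0$ by (2.11), and $y_i=w_i=\tau(b_i)=\tau(z_i(t))$. □

## 3 Arbitrarily Slow Deep Neural Network Approximation

### 3.1 Definitions and Architecture

As in [3, Section 3.1], a *$\tau$-DNN* of *depth* $L$ realizes a map

$$
\Phi=A_{L+1}\circ\tau\circ A_L\circ\cdots\circ\tau\circ A_1
$$

with affine maps $A_\ell:\mathbb R^{N_{\ell-1}}\to\mathbb R^{N_\ell}$. Its *width* is $\max_{1\le\ell\le L}N_\ell$, and its *size* counts the nonzero weights and biases.

We write $E_m(f)$ for the infimum of $\|f-\Phi\|_{L^\infty(Q)}$ over all $\tau$-DNNs of width at most $m$ and any depth $L\ge1$. The same infimum with $L=1$ is denoted by $E_m^1(f)$.

### 3.2 Approximation Error at Arbitrary Depth

**Theorem 3.1** *Let $\varepsilon_m>0$ with $\varepsilon_m\to0$. There are a continuous, $1$-periodic, non-constant function $\tau$ and numbers $\lambda_m\to0$ with $\lambda_m/\varepsilon_m\to\infty$ such that, for every $K\in\mathbb N$:*

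*(i) Every scalar $\tau$-DNN $\Phi$ of width at most $m$ and depth at least one satisfies*

$$
\operatorname{osc}_{Q'}\Phi\ge\lambda_m\operatorname{osc}_Q\Phi
$$

*for every translate $Q'\subset Q$ of $m^{-1}Q$.*

*(ii) If $f$ is Hölder continuous on $Q$, then $E_m(f)\ge\frac13\lambda_m\operatorname{osc}_Qf$ for all $m\ge m_0(f,\tau)$.*

*(iii) If $f\in C^\infty(Q)$, then $E_m(f)\le E_m^1(f)\le C(f,\tau)\lambda_m$ for all $m$.*

*Proof* Take $\tau$ and $\lambda_m$ from Section 2.2. The three steps prove the three assertions.

**Step 1.** Let $\kappa$ be minimal with $m\le m_\kappa$. Adding unused neurons, we may assume that all hidden layers have width $m_\kappa$. Put $D_0=Q$, $D_0'=Q'$ and

$$
D_\ell=\operatorname{conv}\tau(A_\ell D_{\ell-1}),\qquad\ell=1,\dots,L.
$$

Suppose that $D'_{\ell-1}\subset D_{\ell-1}$ is a translate of $\mu D_{\ell-1}$ with $\mu\ge1/m_\kappa$, as is the case for $\ell=1$. The affine map $A_\ell$ preserves this relation. Proposition 2.3 gives a translate $D'_\ell$ of $\lambda_mD_\ell$ with

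$$
D'_\ell\subset\tau(A_\ell D'_{\ell-1})\subset D_\ell.
$$

Since $\lambda_m\ge1/m_\kappa$, the construction continues through all layers.

By induction, the image of $Q$ in layer $\ell$ is contained in $D_\ell$, while the image of $Q'$ contains $D'_\ell$. Therefore

$$
\operatorname{osc}_{Q'}\Phi\ge\operatorname{osc}_{D'_L}A_{L+1}=\lambda_m\operatorname{osc}_{D_L}A_{L+1}\ge\lambda_m\operatorname{osc}_Q\Phi.
$$

**Step 2.** We may assume that $f$ is non-constant. With $e=\|f-\Phi\|_{L^\infty(Q)}$, part (i) gives

$$
2e+\operatorname{osc}_{Q'}f\ge\lambda_m(\operatorname{osc}_Qf-2e).
$$

If $\beta$ is a Hölder exponent of $f$, then $\operatorname{osc}_{Q'}f\le Cm^{-\beta}=o(\lambda_m)$ by (2.8). Since $\lambda_m\le1/50$, part (ii) follows.

**Step 3.** As $\tau$ is non-constant, it has a Fourier coefficient $\hat\tau(q)\ne0$ with $q\ge1$. For all real $z$,

$$
e^{2\pi\mathrm iqz}=\frac1{\hat\tau(q)}\int_0^1\tau(z+s)e^{-2\pi\mathrm iqs}\,\mathrm ds.\tag{3.1}
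$$

By (2.9) and $h_k\le\eta_k\le\theta^k$, the rectangle rule with $1/h_k$ nodes has error at most $C\theta^k$, uniformly in $z$.

Extend $f$ to a smooth function with period $4$ in each variable, and write $f(\boldsymbol x)=\sum_{\boldsymbol\nu\in\mathbb Z^K}c_{\boldsymbol\nu}e^{2\pi\mathrm i\boldsymbol\nu\cdot\boldsymbol x/4}$. The coefficients decay faster than any power of $|\boldsymbol\nu|$. Keeping the $1/h_k$ terms with smallest $|\boldsymbol\nu|$ therefore causes an error of at most $Ch_k$.

In each retained term, discretize (3.1) with $z=\boldsymbol\nu\cdot\boldsymbol x/(4q)$, and take real parts. Since $\sum|c_{\boldsymbol\nu}|<\infty$, we obtain a network of depth one, width $h_k^{-2}\le m_{k+1}$ and error at most $C\theta^k$.

For $m_{k+1}<m\le m_{k+2}$ we have $\lambda_m=\theta^{k+2}/50$. This proves (iii), after enlarging the constant to cover $m\le m_2$. □

**Corollary 3.2** *Let $\tau$ be as in Theorem 3.1, and let $f$ be Hölder continuous and non-affine on $Q$. For all sufficiently large $M$, every $\tau$-DNN of size at most $M$ satisfies $\|f-\Phi\|_{L^\infty(Q)}\ge\varepsilon_M$.*

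*Proof* Affine functions have positive distance from $f$. Any other network has depth at least one, and width at most $M$ once neurons without outgoing weights are deleted. Apply Theorem 3.1(ii). □

*Remark 3.3* The uniform norm is essential. Sampling $(\boldsymbol\nu,s)$ at random in Step 3 gives the usual Monte Carlo rate $m^{-1/2}$ in $L^2(Q)$. Step 3 also yields an algebraic uniform rate for every non-constant periodic activation that is Hölder continuous. So "continuous" cannot be replaced by "Hölder continuous" in Theorem 3.1.

## 4 Exponential Convergence for Continuously Differentiable Activations

In Sections 4.1–4.3, $\tau:\mathbb R\to\mathbb R$ is any function that is $C^1$ and non-affine on an open interval $I$. Constants may depend on $\tau$.

### 4.1 Emulation of the ReLU

Call a network on a compact box *admissible* if each hidden neuron applies either the identity or $\tau$, and all arguments of $\tau$ stay in $I$. Sizes of admissible networks add under composition. Carrying a value through one layer costs one weight.

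**Lemma 4.1** *Every admissible network is a $C^1$-limit of $\tau$-DNNs with the same depth and comparable size. Every smooth function on a compact box is a $C^1$-limit of admissible networks.*

*Proof* Choose $c\in I$ with $\tau'(c)\ne0$. As in [4], replace each identity neuron by

$$
x\mapsto\frac{\tau(c+\epsilon x)-\tau(c)}{\epsilon\tau'(c)}.
$$

This rescales weights and adds at most one bias per neuron. Convergence in $C^1$ as $\epsilon\to0$ follows layer by layer.

Since $\tau$ is non-affine on $I$, some local mollification $\bar\tau$ has $\bar\tau''(c')\ne0$ at a point $c'\in I$. The functions

$$
\frac{\bar\tau(c'+\epsilon x)-2\bar\tau(c')+\bar\tau(c'-\epsilon x)}{\epsilon^2\bar\tau''(c')}
$$

converge to $x^2$ in $C^1$ on bounded sets. Riemann sums for the mollification converge in $C^1$ as well. Thus admissible networks approximate squares, products and all polynomials in $C^1$. □

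Lemma 4.1 gives no rate. We use its second assertion only at fixed accuracy, and then amplify.

**Lemma 4.2** *There is $r_0\ge2$ such that, for all integers $p\ge1$ and $r\ge r_0$, an admissible network $R=R_{p,r}$ on $[-1,1]$ of size at most $C(p+r^2\log r)$ satisfies*

$$
|R(x)-\sigma(x)|\le|x|,\qquad|R'(x)|\le4^{p+r}\qquad(|x|\le1),\tag{4.1}
$$

$$
\max\{|R(x)-\sigma(x)|,\ |R'(x)-\sigma'(x)|\}\le4^{p-23r}\qquad(2^{-p}\le|x|\le1).\tag{4.2}
$$

*Proof* **Step 1.** A *switch* is an admissible network $G(b,y)$ on $[-1,1]^2$ with $G(b,0)=0$ and $0\le\partial_yG\le1$. Its value lies between $0$ and $y$. We say that it has *defect* $e$ if $\partial_yG\le e$ for $b\le-1/2$ and $\partial_yG\ge1-e$ for $b\ge1/2$.

Let $\chi$ be smooth and monotone, equal to $1/32$ for $b\le-1/2$ and to $31/32$ for $b\ge1/2$. Approximate $\chi(b)y$ within $1/32$ in $C^1$, and subtract the value of the approximation at $y=0$. This gives a switch $G_0$ with defect $1/16$.

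For any switch $G$, the function

$$
(\mathcal SG)(b,y)=y-G(b,G(b,y))
$$

is again a switch. For fixed $b$, the bound $\partial_yG\le e$ implies $\partial_y\mathcal SG\ge1-e^2$, and $\partial_yG\ge1-e$ implies $\partial_y\mathcal SG\le2e$. Thus $\mathcal S^2$ turns defect $e$ into defect $4e^2$. Moreover $\|\partial_b\mathcal SG\|_\infty\le2\|\partial_bG\|_\infty$.

It follows that $G_j=\mathcal S^{2j}G_0$ has defect $4^{-2^j-1}$, and $\|\partial_bG_j\|_\infty\le C4^j$. It consists of $4^j$ consecutive copies of $G_0$, alongside $O(j+1)$ carried values. Its size is at most $C(j+1)4^j$.

**Step 2.** There is a fixed admissible $s:[-1,1]\to[-1,1]$ with $|s'|\le3$ and

$$
\pm s(\pm x)\ge\min\{2x,\tfrac12\}\quad(0\le x\le1),\qquad|s'(x)|\le4^{-24}\quad(|x|\ge\tfrac12).
$$

To obtain it, take a smooth odd function whose derivative lies in $[0,5/2]$, equals $5/2$ on $[0,1/4]$ and vanishes on $[1/3,1]$. Approximate it within $4^{-24}$ in $C^1$, and subtract the value at zero.

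The function $b=s^{\circ(p+r)}$ satisfies $|b'|\le3^{p+r}$. For $|x|\ge2^{-p}$ we have $\operatorname{sign}(x)\,b(x)\ge1/2$ and $|b'(x)|\le3^p4^{-24r}$.

**Step 3.** Let $j$ be minimal with $2^j\ge24r$, and set $R(x)=G_j(b(x),x)$. The size bound and the estimates for $R-\sigma$ follow from Step 1.

We have $R'=\partial_yG_j+b'\,\partial_bG_j$ with $|\partial_bG_j|\le Cr^2$. Hence $|R'|\le1+Cr^23^{p+r}$ everywhere, and $|R'-\sigma'|\le(1+Cr^23^p)4^{-24r}$ for $|x|\ge2^{-p}$. These imply the remaining bounds for large $r$. □

### 4.2 Emulation of Products

The derivative of $R_{p,r}$ may be large near zero. We therefore use two copies of the squaring network of [18] with interlaced kinks, and select between them.

**Proposition 4.3** *For $\delta\in(0,1)$, an admissible network of size at most $C\ell^3\log\ell$, where $\ell=2+\log(1/\delta)$, approximates $(x,y)\mapsto xy$ within $\delta$ in $W^{1,\infty}([-2,2]^2)$.*

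*Proof* By polarization and an affine change of variables, it suffices to approximate $x^2$ on $[0,1/2]$. Let $n$ be a large multiple of four and put $H=2^{-n}$.

**Step 1.** With $g(x)=2x-4\sigma(x-\frac12)$, the function

$$
F(x)=x-\sum_{k=1}^n4^{-k}g^{\circ k}(x)
$$

is the piecewise linear interpolant of $x^2$ on $[0,1]$ with mesh width $H$ [18, proof of Proposition 2]. Define $\tilde g$ and $\tilde F$ by replacing $\sigma$ with $R_{4n,n}$. The size of $\tilde F$ is at most $Cn^3\log n$.

Lemma 4.2 gives $|\tilde g-g|\le4H^4$ on $[-1/2,3/2]$. As $g$ is $2$-Lipschitz, induction yields on $[0,1]$

$$
|\tilde g^{\circ k}-g^{\circ k}|\le2^{k+2}H^4\le4H^3\quad(k\le n),\qquad|\tilde F-F|\le4H^4.\tag{4.3}
$$

In particular, all iterates stay in the domain of $\tilde g$.

Let $d(x)=\operatorname{dist}(x,H\mathbb Z)$. If $d(x)\ge H/8$, then $|g^{\circ k}(x)-\frac12|\ge H/8$ for $0\le k<n$. By (4.3) and (4.2), corresponding factors in the chain rules for $\tilde g^{\circ k}$ and $g^{\circ k}$ differ by at most $4H^4$. Hence

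$$
|\tilde F'(x)-2x|\le H+\sum_{k=1}^n4^{-k}\big((2+4H^4)^k-2^k\big)\le2H\qquad\text{if }d(x)\ge H/8.\tag{4.4}
$$

For arbitrary $x\in[0,1]$, at most one $k\in\{0,\dots,n-1\}$ satisfies $|\tilde g^{\circ k}(x)-\frac12|<H^4$. Indeed, $g^{\circ k}(x)$ is then within $5H^3$ of $\frac12$, so the later iterates up to order $n$ are within $5H^2$ of $\{0,1\}$. The exceptional factor in the chain rule is at most $6H^{-10}$ by (4.1), and the others are at most $3$. Consequently $|\tilde F'|\le19H^{-10}$ everywhere.

**Step 2.** On $[0,1/2]$ put

$$
F_0(x)=\tilde F(x),\qquad F_1(x)=\tilde F(x+H/2)-Hx-H^2/4,\qquad y=\frac{F_1-F_0}{H^2}.
$$

Since $F(x)-x^2=d(x)(H-d(x))$ and $d(x+H/2)=H/2-d(x)$, (4.3) gives

$$
\big|y-(\tfrac14-d/H)\big|\le8H^2.
$$

Define $\Psi=F_0+H^2R_{4,n/4}(y)$. Then $|\Psi-x^2|\le CH^2$, and

$$
\Psi'=(1-\beta)F_0'+\beta F_1',\qquad\beta=R_{4,n/4}'(y).
$$

Both $|F_0'|$ and $|F_1'|$ are at most $20H^{-10}$. There are three cases.

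- If $d\le H/8$, then $y\ge1/16$, so $|1-\beta|\le256H^{23/2}$ by (4.2). Also $|F_1'-2x|\le2H$ by (4.4). Thus $|\Psi'-2x|\le CH$.
- If $d\ge3H/8$, then $y\le-1/16$, so $|\beta|\le256H^{23/2}$. Also $|F_0'-2x|\le2H$. Again $|\Psi'-2x|\le CH$.
- Otherwise both derivatives are within $2H$ of $2x$, and $|\beta|\le256H^{-1/2}$ by (4.1). Thus $|\Psi'-2x|\le CH^{1/2}$.

A choice of $n$ of order $\ell$ finishes the proof. □

### 4.3 Approximation of Multivariate Holomorphic Functions

For $\rho>1$, let $\mathcal E_\rho=\{(z+z^{-1})/2:1\le|z|\le\rho\}$ be the closed Bernstein ellipse.

**Theorem 4.4** *Let $\tau$ be $C^1$ and non-affine on an open interval, let $K\in\mathbb N$, and let $1<\rho'<\rho$. Suppose that $f:Q\to\mathbb R$ extends holomorphically to $\mathcal E_\rho^K$, and that $\breve f\in C^0(Q)$ satisfies $\|f-\breve f\|_{L^\infty(Q)}\le\zeta$. For every $n\ge2$ there is a $\tau$-DNN $\Phi_n$ of size at most $Cn^{K+3}\log n$ such that, for $s=0,1$,*

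$$
\|f-\Phi_n\|_{W^{s,\infty}(Q)}\le C\Big(\max_{\mathcal E_\rho^K}|f|+\zeta\Big)(\rho')^{-n}+n^{2s}\Big(\tfrac2\pi\log(n+1)+1\Big)^K\zeta.\tag{4.5}
$$

*Here $C$ depends only on $\tau,K,\rho,\rho'$. The hidden layers do not depend on $f$ or $\breve f$. The output layer depends linearly on the samples $\breve f(\cos(\boldsymbol j\pi/n))$, $\boldsymbol j\in\{0,\dots,n\}^K$.*

For exact samples and size at most $M$, the error is thus bounded by $C\exp(-b(M/\log M)^{1/(K+3)})$ with some $b>0$.

*Proof* Let $\sum_{\boldsymbol k\in\{0,\dots,n\}^K}c_{\boldsymbol k}T_{\boldsymbol k}$ be the interpolant of the samples, written in tensorized Chebyšev polynomials. By [3, Lemma 2.2 and Section 2.2], it satisfies (4.5) in place of $\Phi_n$. By [3, Remark 2.5], $|c_{\boldsymbol k}|\le2^K\|\breve f\|_{L^\infty(Q)}$. It remains to emulate all $T_{\boldsymbol k}$ within $C\rho^{-n}n^{-K}$ in $W^{1,\infty}(Q)$.

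As in [3, Appendix A], use the recursion

$$
T_k=2T_{\lceil k/2\rceil}T_{\lfloor k/2\rfloor}-T_{k\bmod2}
$$

in $\lceil\log_2n\rceil$ parallel stages. Form the tensor products in $K-1$ further stages. In total there are $O(n^K)$ multiplications, and $O(n^K)$ instances of carrying a value through a stage. Perform each multiplication with Proposition 4.3 at accuracy $\delta$.

The exact factors are bounded by $1$, and their partial derivatives by $n^2$. Suppose their values and derivatives have errors at most $e\le1$ and $e'\le1$. One stage then produces errors at most

$$
6e+2\delta\qquad\text{and}\qquad8e'+4n^2e+8n^2\delta.
$$

So $n^2e+e'$ grows by at most a factor $10$ and an additive term $10n^2\delta$. The final error is at most $Cn^6\delta$.

Take $\delta=c\rho^{-n}n^{-K-6}$, with $c>0$ small enough to keep all errors below one. The size is at most $Cn^{K+3}\log n$. Convert this network to a $\tau$-DNN by Lemma 4.1, with additional error at most $\delta$, and combine its outputs with the coefficients $c_{\boldsymbol k}$. □

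### 4.4 Lipschitz Activations

Continuity of $\tau'$ cannot be replaced by boundedness in the $W^{1,\infty}$ estimate.

**Proposition 4.5** *Let $E\subset[0,1]$ be closed, nowhere dense and of positive measure. The function $\tau(x)=x+\operatorname{meas}(E\cap(-\infty,x])$ is bi-Lipschitz and non-affine. For every $f\in C^1(Q)$, every $\tau$-DNN satisfies*

$$
\|f-\Phi\|_{W^{1,\infty}(Q)}\ge\tfrac12\max_i\operatorname{osc}_Q\partial_if.
$$

*Proof* The derivative $\tau'=1+\mathbb 1_E$ exists almost everywhere, which gives the first assertion.

Suppose that a function $z$ has a constant gradient $\boldsymbol v$ on a dense open set $U\subset Q$. If $\boldsymbol v=0$, then $\nabla(\tau\circ z)=0$ on $U$. If $\boldsymbol v\ne0$, then $U\setminus z^{-1}(E)$ is open and dense, and $\nabla(\tau\circ z)=\boldsymbol v$ there. The property is also preserved by finite affine combinations.

Hence $\nabla\Phi$ equals a single constant vector on a dense open set. The estimate follows from the continuity of $\nabla f$. □

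## 5 Conclusions

On the scale of the spaces $C^k$, exponential convergence for holomorphic maps extends from the activations listed in [3] to all non-affine activations of class $C^1$, and no further. For continuous activations, universality implies no uniform rate at all, even for the identity and with unlimited depth. For the activation of Section 2, depth improves the approximation of a smooth function by at most a constant factor.

Two questions are not addressed here. The proof of Theorem 3.1 uses that every signal passes through $\tau$ in every layer, so it does not cover skip connections. We also do not know the best exponent that can replace $K+3$ in Theorem 4.4 for all activations of class $C^1$.
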